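\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{How much symmetry do envy-free random allocations need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weakly Pareto efficient, envy-free lottery is known to exist when the feasible set is compact and invariant under all permutations of the $n$ agents, and utilities are continuous and concave. I ask what remains when the feasible set is invariant only under a group $G$ of permutations.

For every $G$, and nonnegative utilities of this kind, I determine the smallest envy ratio $\kappa(G)$ that a weakly efficient lottery can always achieve. It equals $1$ for the symmetric group and is at least $2$ for every other group. It is exactly $2$ for even permutations when $n\geq3$, $a$ for interchangeable teams of size $a$, and $n-1$ for rotations. For transitive $G$ it is, within a factor of $3$, the largest number of agents who must move for one agent to receive another's bundle.

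I also study the worst-case efficiency loss $\rho(G)$ from insisting on no envy. It is at most $n/(n-2)$ for even permutations, whereas $\kappa(G)\rho(G)\geq n/12$ for every transitive group that does not contain all even permutations.
\end{abstract}

\section{Introduction}

Since Hylland and Zeckhauser \cite{HZ}, lotteries have been the standard way to reconcile efficiency with the absence of envy when goods are indivisible. Cole and Tao \cite{CT} and Vakarova \cite{Vak} showed that this requires very little of the feasible set. Apart from compactness, their only assumption on it is permutation invariance: any two agents can exchange their bundles while everyone else keeps theirs.

Vakarova interprets this assumption as equality of opportunity. But opportunities can be equal without bilateral exchanges being possible. Crews that follow one another through a duty cycle can all be shifted along it, although two crews cannot trade places. Two households can exchange houses, although one member cannot move alone. In both cases any agent can be put in the position of any other. The symmetries of the feasible set form a transitive group that is smaller than the symmetric group $S_n$.

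Is such symmetry enough for a fair and efficient lottery? If it is not, how much envy is unavoidable? I answer both questions for every permutation group $G$. Throughout, feasible sets are compact, utilities are nonnegative, continuous and concave, and guarantees are worst cases over all $G$-invariant problems. There are three sets of results.

First, Theorem \ref{thm:main} gives an exact formula for the best envy ratio $\kappa(G)$ compatible with weak Pareto efficiency. For finite problems with expected utility the same ratio is achieved with full Pareto efficiency, and it cannot be improved even there. The theorem also covers agents who compare themselves only with their neighbours in a strongly connected network. It implies a converse to Varian's envy-cycle argument: envy along the network can always be removed efficiently if and only if every directed cycle of the network belongs to $G$.

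Second, Theorems \ref{thm:values} and \ref{thm:primitive} evaluate the formula.
\begin{center}
\begin{tabular}{ll}
\toprule
Group $G$ & Best envy ratio $\kappa(G)$\\
\midrule
all permutations & $1$ \ (\cite{CT,Vak})\\
any other group & at least $2$\\
even permutations $A_n$, $n\geq3$ & $2$\\
$b\geq2$ interchangeable teams of size $a\geq 2$ & $a$\\
rotations & $n-1$\\
primitive, not containing $A_n$, $n\geq9$ & at least $\sqrt n-1$\\
any transitive group & between $D(G)/3$ and $D(G)$\\
\bottomrule
\end{tabular}
\end{center}
Here $D(G)$ is the number of agents that an element of $G$ must move to give agent $i$ the bundle of agent $j$, for the worst pair $i,j$.

Third, one may keep exact envy-freeness and give up efficiency. For $A_n$ the resulting loss $\rho(G)$ tends to $1$ as $n$ grows. For every transitive group not containing $A_n$, the product $\kappa(G)\rho(G)$ is at least $n/12$, so at least one of the two compromises is expensive (Theorem \ref{thm:rho}). This bound and the bound $\sqrt n-1$ use a theorem of Liebeck and Saxl \cite{LS}, which rests on the classification of finite simple groups. The other results do not.

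Existence is proved by the familiar search over Pareto weights, with a quantitative substitute for the envy-cycle argument. The main point is that this method loses nothing. Any pattern of envy that it fails to exclude can be built into an economy, with $n$ objects and one prize, in which \emph{every} weakly efficient lottery has nearly that much envy.

Section 2 discusses earlier work and Section 3 describes the model. The main theorem is proved in Section 4 and applied in Section 5. Section 6 lists open questions, and one construction is deferred to the Appendix.

\section{Literature review}

Varian \cite{Var} observed that an efficient allocation has no cycle of envy, and combined this with a fixed-point argument. Cole and Tao \cite{CT} applied the method to lotteries over a finite set of allocations closed under swaps, obtaining full Pareto efficiency. Caragiannis, Hansen and Rathi \cite{CHR} simplified their proof and studied its complexity. Echenique, Miralles and Zhang \cite{EMZ} search over Pareto weights under participation constraints. Building on their proof, Vakarova \cite{Vak} treats compact permutation-invariant sets and concave utilities. The existence theorems of \cite{CT,Vak} are the case $G=S_n$ of Theorem \ref{thm:main}, and Lemma \ref{lem:fix} is a version of the fixed-point step in this literature.

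Several failures of existence without permutation invariance are known. Vakarova points to the production economies of Pazner and Schmeidler \cite{PS}, where agents differ in productivity. Tr\"obst and Vazirani \cite{TV} give counterexamples in two-sided matching. They also show that Nash bargaining has envy ratio at most $2$ in one-sided matching. The closest counterexamples are those of Segal-Halevi and Nitzan \cite{SN} and Bade and Segal-Halevi \cite{BS}: when the members of a family share a bundle, efficiency and unanimous envy-freeness can conflict for three or more families. Equal-sized families are a special case of the teams below, for which I obtain the exact envy ratio and an efficiency loss linear in the number of teams. Lemma \ref{lem:force} iterates an observation from \cite{BS}, that a family whose members want different goods must match the best-supplied family in each of them.

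The idea of replacing anonymity by invariance under a transitive group comes from the work of Bartholdi, Hann-Caruthers, Josyula, Tamuz and Yariv \cite{BHJTY} on voting. They show that even permutations suffice for May's theorem. Here they do not suffice for envy-freeness. Envy along a network was studied for cake cutting in \cite{AKP,BQZ}, and the notion of approximate efficiency I use appears, for example, in \cite{ZP}. I know of no earlier work that determines the conflict between envy and efficiency as a function of the symmetry group.

\section{Set Up}

The set of agents is $J=\{1,\dots,n\}$, with $n\geq2$. Bundles lie in a compact metric space $Y$.

\subsubsection*{The space of feasible random allocations}

The feasible deterministic allocations form a nonempty compact set $X\subset Y^n$. A permutation $g$ of $J$ acts by $T_gx=(x_{g(1)},\dots,x_{g(n)})$, so agent $i$ receives the bundle of agent $g(i)$. For a subgroup $G$ of $S_n$, the set $X$ is \textbf{$G$-invariant} if $T_gX\subset X$ for all $g\in G$.

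A random allocation, or lottery, is an element $p$ of $\Delta(X)$, the compact metrizable space of probability measures on $X$ with the weak-* topology. Its marginals are $p^1,\dots,p^n\in\Delta(Y)$. For $g\in G$, the push-forward of $p$ under $T_g$ is feasible and gives agent $i$ the marginal $p^{g(i)}$.

\subsubsection*{Preferences}

Agent $i$ has a continuous concave utility $U_i:\Delta(Y)\to[0,\infty)$ and obtains $U_i(p^i)$ from $p$. Nonnegativity makes ratios meaningful. For statements about exact envy-freeness and exact efficiency it is without loss, since constants can be added.

A \textbf{$G$-problem} is a $G$-invariant set $X$ together with such utilities. It is \textbf{finite} if $Y$ is finite and each $U_i$ is the expectation of an index $u_i:Y\to[0,\infty)$.

\subsection{Examples of the group $G$}

The group $G$ is \textbf{transitive} if for all $i,j$ some $g\in G$ has $g(i)=j$. A transitive group is \textbf{primitive} if it preserves no partition of $J$ other than $\{J\}$ and the partition into singletons. All the following groups are transitive.

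\textit{Example 1 (rotas).} Crews pass through a cycle of duties in a fixed order, and a feasible roster may be started at any position. The group is the cyclic group $C_n$ of rotations.

\textit{Example 2 (teams).} There are $b$ airline alliances with $a$ members each, and each alliance must share a terminal. Members of an alliance can exchange gates, and whole alliances can exchange terminals. The group, written $S_a\wr S_b$, consists of all permutations that map teams onto teams.

\textit{Example 3 (routes).} The agents operate the $n=\binom{\ell}{2}$ routes between $\ell\geq5$ airports, and feasibility does not depend on the names of the airports. The group is $S_\ell$ acting on pairs. It is primitive.

\textit{Example 4 (three-way exchanges).} Any three of the $n\geq3$ agents can trade in a circle, but a bilateral swap may be infeasible. The group is the alternating group $A_n$.

\subsection{Definitions}

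A \textbf{network} $E$ is a strongly connected directed graph on $J$ without loops. An arc $(i,j)$ means that $i$ compares herself with $j$. When no network is mentioned, $E$ is complete.

\begin{defn}[Envy]
For $c\geq1$, a lottery $p$ is \textbf{$c$-envy-free} ($c$-EF) along $E$ if $U_i(p^j)\leq c\,U_i(p^i)$ for all $(i,j)\in E$. It is \textbf{envy-free} (EF) along $E$ if this holds with $c=1$.
\end{defn}

\begin{defn}[Efficiency]
For $\alpha\geq1$, a lottery $p$ is \textbf{$\alpha$-efficient} if no $q\in\Delta(X)$ has $U_i(q^i)>\alpha\,U_i(p^i)$ for all $i$. It is \textbf{weakly Pareto efficient} (wPE) if it is $1$-efficient. It is \textbf{Pareto efficient} if no lottery is at least as good for all agents and better for one.
\end{defn}

The next definition involves only $G$ and $E$. Let $f:J\to J$ satisfy $(i,f(i))\in E$ for all $i$, and think of $f(i)$ as the agent whose bundle $i$ wants. For a permutation $g$, put
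\[
M(g)=\{i:g(i)\neq i\},\qquad W_f(g)=\{i:g(i)=f(i)\}\subset M(g).
\]
These are the agents who move and the agents who get what they want. For $m\in\R^n_+$ and $I\subset J$, write $m(I)=\sum_{i\in I}m_i$.

\begin{defn}[Obstruction]
A \textbf{$c$-obstruction} is such a map $f$ together with a nonzero vector of masses $m\in\R^n_+$ for which
\begin{equation}\label{eq:obs}
c\cdot m(W_f(g))\leq m(M(g))\qquad\text{for all }g\in G.
\end{equation}
Let $\kappa(G,E)\in[1,\infty]$ be the supremum of the numbers $c$ for which a $c$-obstruction exists. For the complete network I write $\kappa(G)$.
\end{defn}

Equivalently, with the minimum of the empty set equal to $\infty$,
\[
\kappa(G,E)=\sup_{f,m}\ \min_{g\in G:\ m(W_f(g))>0}\ \frac{m(M(g))}{m(W_f(g))}.
\]

\section{Existence result}

For $\lambda\in\R^n_+$, let $P(p,\lambda)=\sum_i\lambda_iU_i(p^i)$. This function is jointly continuous, and concave in $p$. If $\lambda$ lies in the unit simplex $\Delta^{n-1}$, every maximizer of $P(\cdot,\lambda)$ is wPE. If all weights are positive, every maximizer is Pareto efficient.

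\subsection{Existence of an agent with bounded envy}

\begin{lem}\label{lem:agent}
Consider a $G$-problem and a real number $c\geq\kappa(G,E)$. Let $\lambda\in\Delta^{n-1}$ and let $p$ maximize $P(\cdot,\lambda)$. Then some agent $i$ with $\lambda_i>0$ has $U_i(p^j)\leq c\,U_i(p^i)$ for all $j$ with $(i,j)\in E$.
\end{lem}

\begin{proof}
Suppose not. Each $i$ with $\lambda_i>0$ then has an out-neighbour $f(i)$ with $U_i(p^{f(i)})>c\,U_i(p^i)$. Choose $c'>c$ such that $U_i(p^{f(i)})\geq c'U_i(p^i)$ for all these agents. For the other agents let $f(i)$ be any out-neighbour. Put $m_i=\lambda_iU_i(p^{f(i)})$, so that $m\neq0$. For every $g\in G$,
\[
m(W_f(g))\leq\sum_{i\in M(g)}\lambda_iU_i(p^{g(i)})\leq\sum_{i\in M(g)}\lambda_iU_i(p^i)\leq\frac{m(M(g))}{c'}.
\]
The first inequality uses nonnegativity. The second holds because the push-forward of $p$ under $T_g$ is feasible and $p$ is a maximizer. So $(f,m)$ is a $c'$-obstruction with $c'>\kappa(G,E)$, which is impossible.
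\end{proof}

\subsection{Choice of the weights}

\begin{lem}\label{lem:fix}
Let $h_1,\dots,h_n:\Delta(X)\to\R$ be continuous. Suppose that for every $\lambda\in\Delta^{n-1}$ and every maximizer $p$ of $P(\cdot,\lambda)$, some $i$ has $\lambda_i>0$ and $h_i(p)\leq0$. Then some wPE lottery $p$ has $h_i(p)\leq0$ for all $i$. In a finite problem, $p$ can be chosen Pareto efficient.
\end{lem}

\begin{proof}
For $\eta>0$, consider the correspondence from $\Delta^{n-1}\times\Delta(X)$ to itself given by
\[
(\lambda,p)\ \mapsto\ \Big(\arg\max_{\lambda'\in\Delta^{n-1}}\sum_i\lambda_i'h_i(p)\Big)\times\Big(\arg\max_{p'\in\Delta(X)}P(p',\lambda+\eta\mathbf 1)\Big).
\]
It has nonempty convex values and a closed graph. By the Kakutani--Fan--Glicksberg theorem it has a fixed point $(\lambda_\eta,p_\eta)$. Along some sequence $\eta\to0$ these converge to a pair $(\lambda,p)$. By continuity, $p$ maximizes $P(\cdot,\lambda)$, and every $i$ with $\lambda_i>0$ has $h_i(p)=\max_jh_j(p)$. Hence $p$ is wPE, and the hypothesis gives $\max_jh_j(p)\leq0$.

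In a finite problem, pass to a subsequence along which $p_\eta$ has a fixed support $Z$, and fix one $\eta$ in it. By linearity, every lottery on $Z$ maximizes $P(\cdot,\lambda_\eta+\eta\mathbf 1)$. The limit $p$ is such a lottery and the weights are positive, so $p$ is Pareto efficient.
\end{proof}

\subsection{Existence theorem and its converse}

\begin{thm}\label{thm:main}
Let $G$ be a subgroup of $S_n$, let $E$ be a network, and let $1\leq c<\infty$.
\begin{enumerate}
\item[(i)] If $c\geq\kappa(G,E)$, every $G$-problem has a wPE lottery that is $c$-EF along $E$. In a finite problem it can be chosen Pareto efficient.
\item[(ii)] If $c<\kappa(G,E)$, there is a finite $G$-problem with $|Y|=n+2$ in which no wPE lottery is $c$-EF along $E$.
\end{enumerate}
\end{thm}

\begin{proof}
For (i), apply Lemma \ref{lem:fix} to $h_i(p)=\max_{j:(i,j)\in E}U_i(p^j)-c\,U_i(p^i)$. Its hypothesis is Lemma \ref{lem:agent}.

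For (ii), take a $c_0$-obstruction $(f,m)$ with $c_0>c$ and $m(J)=1$.

\emph{The economy.} The bundles are $n$ objects $o_1,\dots,o_n$, a prize $\star$, and nothing. Let $x^0=(o_1,\dots,o_n)$. For $i\in J$, let $x^i$ give the prize to $i$ and nothing to the others. The set
\[
X=\{T_gx^0:g\in G\}\cup\{x^1,\dots,x^n\}
\]
is $G$-invariant. For a parameter $\eta>0$, put $v=1+(n-1)\eta$ and
\[
u_i(o_i)=m_i+\eta,\qquad u_i(o_{f(i)})=c_0m_i,\qquad u_i(\star)=v.
\]
All other bundles are worth $0$ to agent $i$.

\emph{The efficient lotteries.} The utility vectors of lotteries over $x^1,\dots,x^n$ are exactly the nonnegative vectors with sum $v$. If $g\in G$ is not the identity, then $|M(g)|\geq2$, and by \eqref{eq:obs} the sum of utilities at $T_gx^0$ is
\[
\sum_{i\notin M(g)}(m_i+\eta)+c_0\,m(W_f(g))\leq1+(n-2)\eta<v.
\]
So some lottery over the prize is strictly better than $T_gx^0$ for every agent. A wPE lottery therefore gives $T_gx^0$ probability zero.

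At $x^0$ the utilities sum to $v+\eta$. Hence $x^0$ is strictly better for every agent than the lottery that awards the prize to each $i$ with probability $(m_i+\eta)/(v+\eta)$. If all of $x^1,\dots,x^n$ have positive probability, a small multiple of this lottery can be replaced by $x^0$, to everyone's benefit. It follows that a wPE lottery puts probabilities $t,s_1,\dots,s_n$ on $x^0,x^1,\dots,x^n$, where
\begin{equation}\label{eq:eff}
t+\sum_is_i=1,\qquad\min_is_i=0.
\end{equation}

\emph{Envy.} Suppose that for every $\eta>0$ some wPE lottery is $c$-EF along $E$. Then
\[
t\,u_i(o_j)+vs_j\leq c\,\big(t(m_i+\eta)+vs_i\big)\qquad\text{for all }(i,j)\in E.
\]
Let $\eta\to0$ and pass to a convergent subsequence. The limit $(t,s)$ satisfies \eqref{eq:eff} and
\begin{equation}\label{eq:limit}
c_0\,tm_i\,\mathbf 1[j=f(i)]+s_j\leq c\,(tm_i+s_i)\qquad\text{for all }(i,j)\in E.
\end{equation}
Take any $i$ with $s_i=0$. Since $c_0>c$, inequality \eqref{eq:limit} with $j=f(i)$ gives $tm_i=0$. The right-hand side of \eqref{eq:limit} is then zero, so $s_j=0$ for every out-neighbour $j$ of $i$. By strong connectivity, $s_i=0$ and $tm_i=0$ for all $i$. Thus $t=1$ and $m=0$, a contradiction. Some $\eta>0$ therefore gives the required problem.
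\end{proof}

Identify a directed cycle of $E$ with the permutation that sends each of its vertices to the next one and fixes all other agents. Varian's argument uses the feasibility of these permutations. The next result shows that none of them can be dispensed with.

\begin{cor}\label{cor:cycles}
Every $G$-problem has a wPE lottery that is EF along $E$ if and only if every directed cycle of $E$ belongs to $G$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:main}, the first statement is equivalent to $\kappa(G,E)=1$.

Changing $f$ at agents of mass zero does not affect \eqref{eq:obs}. Let each such agent point along a shortest path in $E$ to the set of agents of positive mass. Then
\begin{equation}\label{eq:normal}
\text{every cycle of $f$ has positive mass.}
\end{equation}
The map $f$ has a cycle $\gamma$, and $W_f(\gamma)=M(\gamma)$. If $\gamma\in G$, then \eqref{eq:obs} gives $c\leq1$.

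Conversely, suppose that a directed cycle $\gamma$ of $E$ is not in $G$. Let $f$ follow $\gamma$ on its vertices and point along shortest paths to $\gamma$ elsewhere, so that $\gamma$ is the only cycle of $f$. If $g$ is not the identity and $W_f(g)=M(g)$, then every nontrivial cycle of $g$ is a cycle of $f$, and so $g=\gamma$. Every nonidentity $g\in G$ therefore has $|W_f(g)|\leq|M(g)|-1\leq\frac{n-1}{n}|M(g)|$. Equal masses give $\kappa(G,E)\geq n/(n-1)>1$.
\end{proof}

In Example 1, for instance, there is always a wPE lottery in which no crew envies the next one. In contrast, the transpositions along a connected undirected graph generate $S_n$. So if comparisons are mutual, removing envy between neighbours on a path already requires full permutation invariance.

\section{Applications}

From now on the network is complete.

\subsection{How much envy is unavoidable?}

For a transitive group $G$, define
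\[
d(i,j)=\min\{|M(g)|:g\in G,\ g(i)=j\},\qquad D(G)=\max_{i,j}d(i,j).
\]
The function $d$ is a metric, because $M(g^{-1})=M(g)$ and $M(gh)\subset M(g)\cup M(h)$. The \textbf{minimal degree} $\nu(G)\geq2$ is the least number of agents moved by a nonidentity element of $G$.

\begin{lem}\label{lem:blocks}
Suppose that a transitive group $G$ preserves a partition of $J$ into at least two blocks of size $a\geq1$. Suppose that every element of $G$ that permutes the blocks nontrivially moves at least $\nu$ blocks. Then $\kappa(G)\geq a(\nu-1)$. In particular, $\kappa(G)\geq a$, and $\kappa(G)\geq\nu(G)-1$.
\end{lem}

\begin{proof}
Fix an agent $j$. Give mass $0$ to the members of her block, with $f$ arbitrary there. Give every other agent $i$ mass $1$ and put $f(i)=j$. Since $g$ is injective, $m(W_f(g))\leq1$ for every $g\in G$. If equality holds, then $g$ maps another block onto the block of $j$. It then moves at least $\nu-1$ blocks other than that of $j$, so $m(M(g))\geq a(\nu-1)$.

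For the last two claims, take $\nu=2$, and take the partition into singletons.
\end{proof}

\begin{thm}\label{thm:values}
\leavevmode
\begin{enumerate}
\item[(a)] $\kappa(S_n)=1$, and $\kappa(G)\geq2$ for every other subgroup $G$. If $G$ is not transitive, $\kappa(G)=\infty$.
\item[(b)] If $G$ is transitive, then $D(G)/3\leq\kappa(G)\leq\min\{D(G),\,n-1\}$.
\item[(c)] $\kappa(C_n)=n-1$; \ $\kappa(S_a\wr S_b)=a$ for $a,b\geq2$; \ and $\kappa(A_n)=2$ for $n\geq3$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Corollary \ref{cor:cycles} gives $\kappa(S_n)=1$. If no element of $G$ maps $i$ to $j$, put all mass on $i$ and set $f(i)=j$. This is a $c$-obstruction for every $c$.

Now let $G\neq S_n$ be transitive. Write $i\sim j$ if $i=j$ or the transposition $(i\,j)$ lies in $G$. Conjugation shows that $\sim$ is an equivalence relation preserved by $G$. Its classes have a common size $a$, and there are at least two of them because $G\neq S_n$. If $a\geq2$, Lemma \ref{lem:blocks} gives $\kappa(G)\geq2$. If $a=1$, then $\nu(G)\geq3$ and the lemma gives the same bound.

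(b) Let $(f,m)$ be a $c$-obstruction. For $g$ uniform in $G$, each $g(i)$ is uniform in $J$. Averaging \eqref{eq:obs} over $G$ gives $c\leq n-1$. Next take an agent $i$ of largest mass and $g\in G$ with $g(i)=f(i)$ and $|M(g)|\leq D(G)$. Then $c\,m_i\leq D(G)\,m_i$, so $c\leq D(G)$.

For the lower bound, write $D=D(G)$ and take $j,j'$ with $d(j,j')=D$. Give everyone mass $1$. Put $f(i)=j$ if $d(i,j)\geq D/3$. Otherwise put $f(i)=j'$, and note that $d(i,j')>2D/3$ in this case. Since $f$ takes two values, $|W_f(g)|\leq2$ for all $g\in G$. If $|W_f(g)|=1$, then $|M(g)|\geq D/3$. If $|W_f(g)|=2$, some $i$ has $g(i)=f(i)=j'$, and $|M(g)|>2D/3$. So this is a $(D/3)$-obstruction.

(c) All three lower bounds follow from Lemma \ref{lem:blocks}, using $\nu(C_n)=n$ and $\nu(A_n)=3$. The upper bound for $C_n$ is in (b). For the other two groups, let $(f,m)$ be a $c$-obstruction.

\emph{Teams.} Let $i_t$ be a member of largest mass in team $t$. Suppose first that some team $t$ of positive mass contains $f(i_t)$. The transposition of $i_t$ and $f(i_t)$ then gives $c\leq2\leq a$.

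Otherwise, let each team $t$ of positive mass point to the team of $f(i_t)$, and let every other team point to some team of positive mass. No team points to itself, so there is a cycle of at least two teams, and it has positive mass. Let $g$ map each team on the cycle onto the next, with $g(i_t)=f(i_t)$ for those of positive mass, and let $g$ fix everyone else. Then $0<m(M(g))\leq a\,m(W_f(g))$, so $c\leq a$.

\emph{Even permutations.} Assume \eqref{eq:normal}. If $f$ has a cycle of odd length, that cycle lies in $A_n$. If $f$ has two cycles of even length, their product lies in $A_n$. In either case $c\leq1$. So let $f$ have a single cycle $\gamma$, of even length $L$.

If $L\geq4$, consider the $L$ cycles of length $L-1$ obtained by skipping one vertex of $\gamma$. They lie in $A_n$. Each vertex of $\gamma$ is moved by $L-1$ of them and is sent to its image under $f$ by $L-2$ of them. Summing \eqref{eq:obs} gives $c\leq(L-1)/(L-2)<2$.

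If $L=2$, write $\gamma=(i\,j)$. As $n\geq3$, some third agent $k$ points into $\gamma$, say $f(k)=i$. The cycle $g:k\mapsto i\mapsto j\mapsto k$ has $W_f(g)=\{k,i\}$ and $W_f(g^{-1})=\{j\}$. Adding the two inequalities gives $c\,m(\{i,j,k\})\leq2\,m(\{i,j,k\})$, so $c\leq2$.
\end{proof}

For primitive groups I use the following result of Liebeck and Saxl \cite{LS}. It also follows from Burness and Guralnick \cite[Corollary 2]{BG}.

\begin{thm}[Liebeck--Saxl]\label{thm:LS}
Let $G$ be primitive and not contain $A_n$. Then either $\nu(G)\geq n/3$, or there are positive integers $\ell,k,r$ with $k\leq\ell/2$ and $kr\geq2$ for which the following holds. The agents can be identified with the $\binom{\ell}{k}^r$ subsets of an $r\times\ell$ array $\Omega$ that have $k$ points in each row, and every element of $G$ is induced by a permutation of $\Omega$ that maps rows onto rows.
\end{thm}

In the second case I say that $G$ has \textbf{type $(\ell,k,r)$}. The cited statements add that $G$ contains $(A_\ell)^r$, which is why $kr=1$ is excluded here.

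\begin{thm}\label{thm:primitive}
If $G$ has type $(\ell,k,r)$, then $\nu(G)\geq nk/\ell\geq\sqrt n$. Consequently, $\kappa(G)\geq\sqrt n-1$ for every primitive group on $n\geq9$ agents that does not contain $A_n$.
\end{thm}

\begin{proof}
A nonidentity $g\in G$ is induced by a permutation that sends some $\omega\in\Omega$ to a point $\omega'\neq\omega$. An agent fixed by $g$ contains both points or neither. The fraction of agents containing $\omega$ but not $\omega'$ is at least $\frac k\ell(1-\frac k\ell)\geq\frac{k}{2\ell}$, and the same holds with the points interchanged. So $|M(g)|\geq nk/\ell$. Moreover $n\geq(\ell/k)^{kr}\geq(\ell/k)^2$, which gives $nk/\ell\geq\sqrt n$. The last claim follows from Theorem \ref{thm:LS} and Lemma \ref{lem:blocks}, since $n/3\geq\sqrt n$ for $n\geq9$.
\end{proof}

The order $\sqrt n$ is attained in Example 3. Any route is mapped to any other by at most two transpositions of airports, each of which moves $2(\ell-2)$ routes. Hence $\kappa(G)\leq D(G)\leq4(\ell-2)<6\sqrt n$.

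\subsection{The cost of exact envy-freeness}

For transitive $G$, let $\rho(G)$ be the infimum of the numbers $\alpha\geq1$ such that every $G$-problem has an EF, $\alpha$-efficient lottery. Theorem \ref{thm:main} gives $\rho(S_n)=1$.

In general $\rho(G)\leq n$. To see this, take the best lottery $q$ for agent $1$ and apply a uniformly random element of $G$. Every agent receives the marginal $\frac1n\sum_jq^j$, so there is no envy. By concavity and nonnegativity, agent $1$ keeps at least $1/n$ of her maximal utility.

The lower bounds on $\rho$ come from problems in which envy-freeness forces equal division. Bundles in these problems are probability vectors $y=(y(0),\dots,y(H))$, recording shares of $H+1$ goods.

\begin{lem}\label{lem:force}
Consider a finite problem with such bundles, in which the mean bundle $\frac1n\sum_ix_i$ is the same vector $\zeta$ for all $x\in X$. Let $R_0,L_1,R_1,\dots,L_H,R_H$ be disjoint nonempty sets of agents such that:
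\begin{enumerate}
\item for all $x\in X$ and $t\geq1$, the mean bundle over $L_t$ equals the mean bundle over $R_t$;
\item agents in $R_t$ have the index $u(y)=y(t)$;
\item agents in $L_t$ have an index $u(y)=\sum_{s<t}w_{t,s}\,y(s)$ with all $w_{t,s}>0$.
\end{enumerate}
Then in every EF lottery the expected bundle of every agent in $J$ is $\zeta$.
\end{lem}

\begin{proof}
Let $z_i$ be the expected bundle of agent $i$, and put $\mu_t=\max_{i\in J}z_i(t)$. I claim that each $i\in R_t$ has $z_i(s)=\mu_s$ for all $s\leq t$. For $s=t$ this is envy-freeness, which settles $t=0$.

Let $t\geq1$. By induction, agents in $R_{t-1}$ attain $\mu_s$ for all $s<t$. Agents in $L_t$ do not envy them and value each of these goods, so they attain the same maxima. By the first assumption, the mean of $z_i(s)$ over $R_t$ is then $\mu_s$ for every $s<t$. Each member of $R_t$ must therefore attain $\mu_s$, which proves the claim.

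An agent in $R_H$ attains all the maxima, so $\sum_t\mu_t=1$. Every $z_i$ is a probability vector bounded coordinatewise by $\mu$, hence equal to $\mu$. Averaging over agents gives $\mu=\zeta$.
\end{proof}

\begin{thm}\label{thm:rho}
\leavevmode
\begin{enumerate}
\item[(a)] $\rho(A_n)\leq n/(n-2)$ for $n\geq3$.
\item[(b)] If $G$ is transitive and preserves a partition into $b\geq2$ blocks of size $a\geq2$, then $\rho(G)\geq b/2$.
\item[(c)] If $G$ is transitive and does not contain $A_n$, then $\kappa(G)\rho(G)\geq n/12$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Given an $A_n$-problem, let $\hat X=\bigcup_{g\in S_n}T_gX$ and $\theta=2/(n-1)$. Define a continuous map $\varphi:\hat X\to\Delta(Y)^n$ by
\[
\varphi_i(x)=(1-\theta)\,\delta_{x_i}+\frac\theta n\sum_{j\in J}\delta_{x_j}.
\]
The set $\varphi(\hat X)$ is compact and $S_n$-invariant. Regard it as the feasible set of an auxiliary problem with bundle space $\Delta(Y)$, in which agent $i$ evaluates a lottery by applying $U_i$ to its barycentre. These utilities are nonnegative, continuous and concave, so the auxiliary problem has a wPE and EF lottery. As $\varphi$ is a continuous map between compact metric spaces, this lottery is the push-forward of some $\hat p\in\Delta(\hat X)$.

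Define $p\in\Delta(X)$ as follows. Draw $x$ from $\hat p$. If $x\in X$, keep it with probability $1-\theta$, and otherwise apply a uniformly random even permutation. If $x\notin X$, apply a uniformly random transposition. The outcome lies in $X$, because in the latter case $x$ is an odd permutation of an element of $X$. In both cases agent $i$ receives the bundle of each $j\neq i$ with probability $2/(n(n-1))=\theta/n$. So $p^i=\int\varphi_i\,d\hat p$, and $p$ is EF.

Suppose that $q\in\Delta(X)$ has $U_i(q^i)>\frac{n}{n-2}U_i(p^i)$ for all $i$. The measure $\int\varphi_i\,dq$ is a mixture of the marginals of $q$ with weight $1-2/n$ on $q^i$. By concavity and nonnegativity, its utility to $i$ is at least $(1-2/n)U_i(q^i)>U_i(p^i)$. This contradicts weak efficiency in the auxiliary problem.

(b) Let the blocks be $J_0,\dots,J_{b-1}$ and the goods $0,\dots,b-1$. For each permutation $\pi$ of the goods, let $X$ contain the allocation in which, for every $t$, all members of $J_t$ receive the unit vector of good $\pi(t)$. This set is $G$-invariant, and $\zeta=(1/b,\dots,1/b)$.

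Put $R_0=J_0$, and split each other $J_t$ into nonempty sets $L_t$ and $R_t$. Give $R_t$ the index $y(t)$, and give $L_t$ the index $y(t-1)+\varepsilon\sum_{s<t-1}y(s)$ with $\varepsilon>0$. By Lemma \ref{lem:force}, an EF lottery gives each agent at most $1/b+\varepsilon$. A fair coin between $\pi(t)=t$ and $\pi(t)=t-1\pmod b$ gives each agent at least $1/2$. Letting $\varepsilon\to0$ yields $\rho(G)\geq b/2$.

(c) If $G$ is not primitive, Lemma \ref{lem:blocks} and part (b) give $\kappa(G)\rho(G)\geq ab/2=n/2$. If $G$ is primitive, use $\kappa(G)\geq\nu(G)-1\geq\nu(G)/2$ and Theorem \ref{thm:LS}. When $\nu(G)\geq n/3$, already $\kappa(G)\geq n/6$. When $G$ has type $(\ell,k,r)$, Theorem \ref{thm:primitive} gives $\kappa(G)\geq nk/(2\ell)$, and Lemma \ref{lem:array} in the Appendix gives $\rho(G)\geq\ell/(6k)$.
\end{proof}

Part (c) is best possible up to the constant: for $n/2$ couples, $\kappa(G)=2$ and $\rho(G)\leq n$.

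\section{Conclusion}

Equal opportunity does not guarantee a fair and efficient lottery. Among invariance conditions given by a group, only full permutation invariance does so, and any weakening raises the worst-case envy ratio to at least $2$. For a transitive group the ratio is governed by the number of agents who must move when one agent takes another's place. The alternating group is the only other transitive group for which both the envy ratio and the cost of exact envy-freeness stay bounded as the population grows.

These are worst-case statements, and a particular feasible set with few symmetries may behave much better. Two quantitative questions remain open. I have no exact formula for $\rho(G)$. I also do not know whether the constant $1/3$ in Theorem \ref{thm:values}(b) can be raised to $1/2$, the value attained by teams.

\section{Appendix}

A primitive group has no teams that can be made to share a bundle. The construction below uses instead two pairs of agents whose bundles always have the same sum.

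\begin{lem}\label{lem:array}
If $G$ has type $(\ell,k,r)$, then $\rho(G)\geq\ell/(6k)$.
\end{lem}

\begin{proof}
Since $\rho(G)\geq1$, assume $\ell>6k$. Each agent is a subset of $\Omega$ of size $K=kr\geq2$.

\emph{The feasible set.} Partition $\Omega$ into sets $\Omega_0,\dots,\Omega_H$ as follows. The set $\Omega_0$ contains $k+1$ or $k+2$ points of each row, whichever leaves an even number. The remaining points are split into pairs $\Omega_1,\dots,\Omega_H$, each within one row. For every permutation $\sigma$ of $\Omega$ that maps rows onto rows, define an allocation by
\[
x^\sigma_i(t)=\frac{|\sigma(i)\cap\Omega_t|}{K},\qquad i\in J,\quad t=0,\dots,H.
\]
The set $X$ of these allocations is $G$-invariant: if $g$ is induced by $\tau$, then $T_gx^\sigma=x^{\sigma\tau}$. Each point of $\Omega$ lies in a fraction $k/\ell$ of the agents. The mean bundle is therefore always given by $\zeta(t)=|\Omega_t|/(r\ell)$, so
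\[
\zeta(0)\leq\frac{3k}{\ell},\qquad\zeta(t)=\frac{2}{r\ell}\quad\text{for }t\geq1.
\]

\emph{The sets $L_t$ and $R_t$.} Fix an agent $i_0\subset\Omega_0$ and put $R_0=\{i_0\}$. For $t\geq1$, write $\Omega_t=\{\omega,\omega'\}$. Choose a point $\xi\in i_0$ in the row of $\Omega_t$, a second point $\psi\in i_0$, and a point $\psi'\in\Omega_0\setminus i_0$ in the row of $\psi$. With $V=i_0\setminus\{\xi,\psi\}$, put
\[
L_t=\big\{V\cup\{\omega,\psi\},\ V\cup\{\omega',\psi'\}\big\},\qquad
R_t=\big\{V\cup\{\omega,\psi'\},\ V\cup\{\omega',\psi\}\big\}.
\]
These four sets are distinct and have $k$ points in each row, so they are agents. Each has exactly one point outside $\Omega_0$, and that point lies in $\Omega_t$. Hence $R_0,L_1,R_1,\dots,L_H,R_H$ are disjoint. The agents in $L_t$ cover each point of $\Omega$ as often as those in $R_t$ do, so the two sets have the same mean bundle in every $x^\sigma$.

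\emph{Preferences.} Give $R_t$ the index $y(t)$, and give $L_t$ the index $y(0)+\varepsilon\sum_{0<s<t}y(s)$ with $\varepsilon>0$. Give each remaining agent $i$ the index $y(0)$ if $i\subset\Omega_0$, and otherwise the index $y(t)$ for some $t\geq1$ with $i\cap\Omega_t\neq\emptyset$. By Lemma \ref{lem:force}, an EF lottery gives everyone the expected bundle $\zeta$.

Compare this with the allocation $x^{\mathrm{id}}$. An agent with index $y(t)$, $t\geq1$, obtains at least $1/K$ instead of $2/(r\ell)$, a gain by a factor of at least $\ell/(2k)$. Every other agent has at least $K-1$ points in $\Omega_0$, and obtains at least $(K-1)/K\geq1/2$ instead of at most $3k/\ell+\varepsilon$. Letting $\varepsilon\to0$ proves the lemma.
\end{proof}

\end{document}
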